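\documentclass[10pt,a4paper]{article}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,authoryear]{natbib}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\imb}{imb}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\val}{val}

\begin{document}

\title{Balanced Contributions for Disjoint Groups:\\ Characterization and Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kucharczuk and Skibski characterized group vitality indices by Group Balanced Contributions, an equality imposed on all pairs of groups, including overlapping ones.
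We impose this axiom only on disjoint groups, and only approximately.
We prove that if a group centrality measure satisfies it with error $\eps$ in all induced subgraphs of a network, then on these subgraphs the measure is within $\kappa\eps$ of a group vitality index plus a term that depends only on the subgraph induced by the group.
The constant $\kappa$ is absolute.
This is a second-order analogue of the Kalton--Roberts theorem, and its case $\eps=0$ implies the original characterization.
We also show that if one approximation must serve all graphs on subsets of $n$ given nodes, then the optimal constant is $\Theta(\log n)$.
\end{abstract}

\section{Introduction}

A group of nodes can be assessed by the damage that its removal does to a network.
Measures of this kind, $F_S(G)=f(G)-f(G-S)$, are called \emph{group vitality indices}.
\citet{KS26} proved that each node vitality index extends to exactly one of them.
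They also showed that the class is characterized by either of two axioms, \emph{Vertex Exclusion} and \emph{Group Balanced Contributions}.
The latter says that any two groups lose the same amount from each other's removal.

This characterization has two limitations.
First, the axiom is imposed on overlapping groups.
For a group $S$ and the set $V$ of all nodes it reads $F_S(G)=F_V(G)-F_{V\setminus S}(G-S)$, which is already the vitality formula.
The interpretation as a balance of threats between two parties is more convincing when they have no common members.
Second, the axiom is an exact equality.
One would like to know whether nearly balanced threats force a measure to be nearly a vitality index.
An inductive proof, which removes nodes one at a time, lets the errors add up and gives a bound that grows with the network.

In this paper, we address both limitations at once.
An \emph{adjusted vitality index} is a measure of the form $f(G)-f(G-S)+h(G[S])$, where the last term depends only on the subgraph induced by the group.
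Our results are as follows.

\begin{itemize}
\item \emph{Stability in One Network}:
If disjoint groups have balanced contributions up to $\eps$ in all induced subgraphs of a graph, then on these subgraphs the measure is within $\kappa\eps$ of an adjusted vitality index (Theorem~\ref{thm:main}).
The constant $\kappa$ depends neither on the graph nor on the measure, and the converse holds with constant $4$.
This is our main result.
No such bound follows from approximate Vertex Exclusion (Example~\ref{ex:min}).

\item \emph{Axiomatic Characterization}:
Exact balance for disjoint groups characterizes adjusted vitality indices.
Adding one instance of Vertex Exclusion per graph characterizes group vitality indices (Corollary~\ref{cor:exact}).
The theorem of \citet{KS26} follows.

\item \emph{Stability across Networks}:
If the assumption and the approximation both concern all graphs on subsets of $n$ given nodes, then the optimal constant is $\Theta(\log n)$ (Theorem~\ref{thm:log}).
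For anonymous measures that are balanced up to $\eps$ on graphs of all sizes, the constant $7$ suffices (Proposition~\ref{prop:anon}).
\end{itemize}

\paragraph{Related Work}
Balanced Contributions is due to \citet{Myerson80}, and its link with potentials to \citet{HM89}.
\citet{Skibski21} used it to characterize node vitality indices.
The closest results to ours are the theorem of \citet{KS26} and its counterpart for coalitional games \citep{KeS26a}.
Both assume exact balance for all pairs of groups.
Later, \citet{KeS26b} gave a general framework for constructing group extensions of node centralities.

Mathematically, our starting point is the theorem of \citet{KR83}: a set function that is additive on disjoint sets up to $\eps$ is within $45\eps$ of an additive one.
It concerns approximate solutions of $g(A\cup B)-g(A)-g(B)=0$.
We need the next statement in this hierarchy, namely that a function of two disjoint sets which nearly obeys the identities satisfied by such differences is close to one of them.
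We are not aware of an earlier proof of this.
The use of expanders is the idea of Kalton and Roberts; see also \citet{FFT20}.
On amenable semigroups, the corresponding cocycle equation is known to be stable \citep{Szekelyhidi95}.
The methods used there do not apply to one network, since a set of nodes cannot be added to itself.

Two further ideas are borrowed.
\citet{BS24} derived $\ell_1$ coboundary expansion for complexes with Kazhdan fundamental group from the fixed point theorem of \citet{BGM12}.
Our routing lemma applies this strategy to a pair of expanders, with an elementary random walk estimate in place of the fixed point theorem.
Our logarithmic lower bound combines two entropy-like functionals, an approach inspired by the work of \citet{CCCFG21} on second-order extensions of quasi-Banach spaces.

\section{Preliminaries}

Graphs are finite, simple and labeled.
For a graph $H$ with node set $V(H)$ and $S\subseteq V(H)$, we write $H[S]$ for the induced subgraph and $H-S$ for $H[V(H)\setminus S]$.
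A \emph{domain} is a class of graphs closed under removing nodes.
We use three domains: the induced subgraphs of a graph $G$, denoted by $\G(G)$; the graphs whose nodes belong to $\{0,\dots,n-1\}$, denoted by $\G_n$; and the class $\G$ of all graphs.

A \emph{group centrality measure} $F$ assigns a real number $F_S(H)$ to each graph $H$ of the domain and each $S\subseteq V(H)$, with $F_\emptyset(H)=0$.
It \emph{extends} the node measure $F_v(H)=F_{\{v\}}(H)$.
It is \emph{anonymous} if it is invariant under graph isomorphisms.
We assume anonymity only where we say so.

\subsection{Vitality Indices}

A measure $F$ is a \emph{group vitality index} if $F_S(H)=f(H)-f(H-S)$ for some real function $f$ on the domain.
Node vitality indices are defined by the same formula for $|S|=1$.
\citet[Theorem~2]{KS26} proved that $F$ is a group vitality index on $\G$ if and only if it satisfies either of the following axioms.

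\begin{description}
\item[Group Balanced Contributions:] $F_S(H)-F_{S\setminus T}(H-T)=F_T(H)-F_{T\setminus S}(H-S)$ for all $H$ and all $S,T\subseteq V(H)$.
\item[Vertex Exclusion:] $F_S(H)=F_v(H)+F_{S\setminus\{v\}}(H-v)$ for all $H$ and all $v\in S\subseteq V(H)$.
\end{description}

\subsection{Expanders}\label{sec:exp}

Our proofs use auxiliary digraphs, whose elements we call \emph{points} and \emph{arcs}.
A \emph{permutation digraph} of degree $d$ is a finite set $\Omega$ with permutations $\sigma_1,\dots,\sigma_d$.
The arc $(\omega,i)$ leads from $\omega$ to $\sigma_i\omega$.
The \emph{gradient} of $g\colon\Omega\to\R$ is $\nabla g(\omega,i)=g(\sigma_i\omega)-g(\omega)$.
A real or vector-valued function $x$ on arcs is a \emph{circulation} if $\sum_i x(\sigma_i^{-1}\omega,i)=\sum_i x(\omega,i)$ for all $\omega$.
This sum is the \emph{throughput} at $\omega$.
The symbol $\E$ with a subscript denotes a uniform average.

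We call the digraph \emph{expanding} if at least $|W|$ arcs leave each $W\subseteq\Omega$ with $|W|\le|\Omega|/2$.
We use the standard fact that there is an absolute constant $r$ such that every finite set carries an expanding permutation digraph of degree $r$.
For large sets, random permutations work \citep[see][]{HLW06}, and for small ones all cyclic shifts can be used.
Adding permutations preserves expansion.

Every expanding permutation digraph of degree $d$ satisfies
\begin{equation}\label{eq:poincare}
\E_\omega|g(\omega)|\le d\cdot\E_e|\nabla g(e)|\qquad\text{whenever }\E_\omega g(\omega)=0.
\end{equation}
Indeed, equally many arcs enter and leave each set.
Integrating over the level sets of $g$ therefore gives $\sum_e|\nabla g(e)|\ge2\sum_\omega|g(\omega)-m|$, where $m$ is a median of $g$.
Moreover, $|m|\le\E_\omega|g(\omega)-m|$, so $\E_\omega|g(\omega)|\le2\,\E_\omega|g(\omega)-m|$.

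\section{Adjusted Vitality Indices}

In this section, we restrict the axiom to disjoint groups and state the main theorem.

\begin{description}
\item[Disjoint Balanced Contributions:] For every graph $H$ and disjoint $S,T\subseteq V(H)$,
\[F_S(H)-F_S(H-T)=F_T(H)-F_T(H-S).\]
\end{description}

The \emph{imbalance} $\imb(F,\D)$ is the supremum of the absolute difference between the two sides, over all $H$ in the domain $\D$ and all disjoint $S,T\subseteq V(H)$.

Removing $T$ does not change the subgraph induced by $S$.
Hence, the axiom cannot detect a term that depends only on this subgraph, which motivates the following definition.

\begin{definition}
A measure $F$ is an \emph{adjusted vitality index} on $\D$ if there are $f,h\colon\D\to\R$ such that
\[F_S(H)=f(H)-f(H-S)+h(H[S])\]
for all $H\in\D$ and $S\subseteq V(H)$.
For an arbitrary measure $F$, we let $\dist(F,\D)$ be the infimum, over all adjusted vitality indices $F'$, of $\sup_{H,S}|F_S(H)-F'_S(H)|$.
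\end{definition}

On a finite domain, this is a distance to a finite-dimensional subspace, so it is attained.

\begin{example}
Group Degree Centrality counts the edges that meet $S$, and it is a group vitality index.
Adding the number of edges inside $S$ gives the sum of degrees.
Subtracting it gives the number of edges leaving $S$, which is the Sum extension of degree in \citet{KeS26b}.
Both are adjusted vitality indices, and both violate Group Balanced Contributions already on a single edge.
\hfill$\lrcorner$
\end{example}

The next theorem shows that, in any network, imbalance and distance agree up to absolute constants.

\begin{theorem}\label{thm:main}
There is an absolute constant $\kappa$ such that, for every graph $G$ and every group centrality measure $F$,
\[\tfrac14\imb(F,\G(G))\;\le\;\dist(F,\G(G))\;\le\;\kappa\cdot\imb(F,\G(G)).\]
\end{theorem}

The upper bound rests on a statement about set functions.
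We write $AB$ for the union of disjoint sets and put $\delta f(A,B)=f(AB)-f(A)-f(B)$.

\begin{lemma}\label{lem:main}
There is an absolute constant $\kappa$ with the following property.
Let $c$ be a real function on ordered pairs of disjoint subsets of a finite set $V$.
Assume that $c(A,\emptyset)=c(\emptyset,A)=0$ and
\begin{equation}\label{eq:exchange}
|c(A,B)+c(AB,C)-c(A,C)-c(AC,B)|\le\eps
\end{equation}
for all pairwise disjoint $A,B,C$.
Then some $f\colon2^V\to\R$ satisfies $|c(A,B)-\delta f(A,B)|\le\kappa\eps$ for all disjoint $A,B$.
\end{lemma}

\begin{proof}[Proof (sketch)]
By duality, an obstruction to finding $f$ is a closed system in which sets are merged and split.
It can be viewed as a vector-valued circulation, to which $c$ assigns a value that we must bound.
This value is approximately additive in the circulation.
We lift the circulation to a symmetric digraph, where all its translates have the same value and their average has value zero.
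It remains to pass from the translates to their average with a bounded number of additions per translate.
To do so, we route the translates along an expander so that each of its arcs carries a bounded \emph{circulation}.
The existence of such a routing is the main step.
Appendix~\ref{app:main} contains the complete argument.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For an adjusted vitality index, both sides of the axiom equal $f(H)-f(H-S)-f(H-T)+f(H-S-T)$.
The axiom involves four values of the measure, which gives the lower bound.

For the upper bound, let $\eps=\imb(F,\G(G))$ and define
\begin{equation}\label{eq:c}
c_G(A,B)=F_B(G[AB])-F_B(G[B]).
\end{equation}
This function vanishes if $A$ or $B$ is empty.
Inequality~\eqref{eq:exchange} for $c_G$ is precisely the bound on the imbalance of $B$ and $C$ in $G[ABC]$.
Take $f$ from Lemma~\ref{lem:main}.
Then $F_B(G[AB])$ is within $\kappa\eps$ of
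\[f(AB)-f(A)+\bigl(F_B(G[B])-f(B)\bigr).\]
Identify subsets of nodes with induced subgraphs, let $h(G[B])$ be the term in parentheses for $B\ne\emptyset$, and let $h$ be zero on the empty graph.
This is the required adjusted vitality index.
\end{proof}

We now turn to the exact case.
To eliminate $h$, it is enough to test each graph once, inside any one graph that contains it.

\begin{description}
\item[Weak Vertex Exclusion:] For every graph $H$ with node set $S$, $|S|\ge2$, there exist a graph $G$ in the domain with $G[S]=H$ and a node $v\in S$ such that $F_S(G)=F_v(G)+F_{S\setminus\{v\}}(G-v)$.
\end{description}

\begin{corollary}\label{cor:exact}
Let $F$ be a group centrality measure on any domain.
\begin{itemize}
\item[(a)] $F$ satisfies Disjoint Balanced Contributions if and only if it is an adjusted vitality index.
The function $h$ can be chosen to vanish on graphs with at most one node, and then it is unique.
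\item[(b)] $F$ satisfies Disjoint Balanced Contributions and Weak Vertex Exclusion if and only if it is a group vitality index.
\end{itemize}
\end{corollary}

\begin{proof}
The ``if'' parts follow by substitution.
Assume Disjoint Balanced Contributions.
For each $G$ in the domain, Theorem~\ref{thm:main} gives an exact representation $(f,h)$ on $\G(G)$.
Add the function $H\mapsto\sum_{v\in V(H)}h(H[\{v\}])$ to $f$, subtract it from $h$, and shift $f$ so that it is zero on the empty graph.
The pair still represents $F$, and $h$ now vanishes on graphs with at most one node.
The equations
\[f(H)=F_v(H)+f(H-v),\qquad h(H)=F_{V(H)}(H)-f(H)\]
determine such a pair from $F$.
Thus, the pairs obtained for different graphs $G$ agree wherever both are defined, which proves (a).
For (b), the equality in Weak Vertex Exclusion reads $h(H)=h(H-v)$, so $h=0$ by induction.
\end{proof}

Group Balanced Contributions with $T=\{v\}\subseteq S$ is Vertex Exclusion.
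Iterating Vertex Exclusion gives $F_S(H)+F_T(H-S)=F_{S\cup T}(H)$ for disjoint groups, and hence Disjoint Balanced Contributions.
Therefore, part (b) implies the characterization of \citet{KS26}.
Part (a) also describes all extensions of a node vitality index that satisfy the weaker axiom: they are its group vitality index plus an arbitrary term $h(H[S])$ that vanishes for $|S|\le1$.

For node measures, the term $h$ disappears from the approximate statement too.

\begin{corollary}\label{cor:node}
Let $F$ be a node centrality measure on $\G(G)$.
Let $D$ be its uniform distance from the node vitality indices, and let $I$ be the infimum of $\imb(F',\G(G))$ over all group measures $F'$ that extend $F$.
Then $I/4\le D\le\kappa I$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to an extension and normalize $h$ as in the previous proof.
This gives $D\le\kappa I$.
Conversely, let $f$ define a closest vitality index and extend $F$ by $f(H)-f(H-S)$ for $|S|\ne1$.
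This extension has imbalance at most $4D$.
\end{proof}

The following example shows that pairs of large groups are essential in Theorem~\ref{thm:main}, and that Vertex Exclusion cannot replace them.

\begin{example}\label{ex:min}
Let $G$ have $n\ge4$ nodes and put $F_S(H)=\min\{|S|,|V(H)\setminus S|\}$.
For disjoint $S$ and $T$, both sides of the axiom lie between $0$ and $\min\{|S|,|T|\}$.
Hence, the error is at most $k$ whenever one of the groups has at most $k$ members.
Vertex Exclusion holds with error at most $1$, since $F_S(H)-F_{S\setminus\{v\}}(H-v)$ and $F_v(H)$ both belong to $\{0,1\}$.

Now let $m=\lfloor n/4\rfloor$ and take $|V(H)|=4m$, $|S|=m$ and $|T|=2m$.
The two sides of the axiom are $0$ and $m$.
Thus, $\dist(F,\G(G))\ge m/4$, which is linear in $n$.
\hfill$\lrcorner$
\end{example}

\section{Stability across Networks}

In Corollary~\ref{cor:exact}, the representations for different networks fit together.
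In this section, we show that fitting approximate representations together has a cost, and we determine its order.
Let $\kappa_n$ be the least constant such that $\dist(F,\G_n)\le\kappa_n\imb(F,\G_n)$ for every measure $F$.

\begin{theorem}\label{thm:log}
We have $\kappa_n=\Theta(\log n)$. More precisely,
\[\Bigl(\frac{(\ln2)^2}{96}-o(1)\Bigr)\log_2n\;\le\;\kappa_n\;\le\;\kappa+14\lceil\log_2n\rceil.\]
\end{theorem}

\begin{proof}[Proof (sketch)]
Deleting all edges across a fixed bipartition of the nodes costs $14$ times the imbalance.
After $\lceil\log_2n\rceil$ deletions no edges remain, and Lemma~\ref{lem:main} applies.
For the lower bound, we place each node in the plane using the entropy of the graph and of its complement, and we define $F$ by signed areas.
We then find a closed sequence of $O(\log n)$ graphs along which the nodes enclose, on average, an area of order $\log^2n$.
The details are in Appendix~\ref{app:log}.
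\end{proof}

The proof also shows that no constant works for all measures on $\G$.
Anonymous measures on $\G$ behave better.
This case is much easier than Theorem~\ref{thm:main}, because a graph can be duplicated and the doubling argument of \citet{Hyers41} applies (see Appendix~\ref{app:anon}).

\begin{proposition}\label{prop:anon}
Every anonymous group centrality measure satisfies $\dist(F,\G)\le7\imb(F,\G)$.
\end{proposition}

\section{Conclusions}

We have shown that balance between disjoint groups forces the vitality form, up to a term internal to the group.
Within one network, this remains true under errors, with a loss that does not depend on the size of the network.
Across all networks on $n$ given nodes, the loss is logarithmic.

Our constant $\kappa$ is very large, and we have not tried to optimize it.
Finding its best value is an open problem.
Also, our proof obtains the approximating index from a linear program of exponential size.
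It would be useful to evaluate such an index from polynomially many values of the measure.

\appendix

\section{Proof of Lemma~\ref{lem:main}}\label{app:main}

For real functions on the arcs of a permutation digraph, we write
\[\langle a,y\rangle=\E_e\,a(e)y(e),\qquad\|a\|=\E_e|a(e)|,\qquad[a]=\min_g\|a-\nabla g\|.\]
Circulations form the orthogonal complement of gradients.
Hence, by duality,
\begin{equation}\label{eq:dual}
[a]=\max\{\langle a,y\rangle: y\text{ is a circulation with values in }[-1,1]\}.
\end{equation}

\subsection{A Random Walk Estimate}

A \emph{move} is an arc traversed forwards or backwards, so $2d$ moves start and $2d$ moves end at each point.
We extend $a$ to moves by changing its sign on backward moves.
Start at a uniformly random point and make $\ell$ moves, each chosen uniformly among the available ones.
Every point and every move of this walk is uniformly distributed.
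Let $W_\ell(a)$ be the sum of $a$ along the walk.

\begin{lemma}\label{lem:walk}
In every permutation digraph, $[a]\le5\,\E|W_\ell(a)|/\sqrt\ell$ for all $a$ and $\ell\ge1$.
\end{lemma}

\begin{proof}
Let $\Phi^t_\omega$ be the distribution function of $W_t(a)$ for the walk started at $\omega$, and let
\[\gamma_t=\E_\omega\int_\R\Phi^t_\omega(1-\Phi^t_\omega).\]
We have $\gamma_0=0$.
Bounding the integrand by $\Phi^t_\omega$ on the negative half-line and by $1-\Phi^t_\omega$ on the positive one gives $\gamma_\ell\le\E|W_\ell(a)|$.

Fix $t$.
For a move $e$ from $\omega$ to $\omega'$, put $\Phi_e=\Phi^{t+1}_\omega$ and $\Psi_e(s)=\Phi^t_{\omega'}(s-a(e))$.
The average of $\Psi_e$ over the moves starting at $\omega$ is $\Phi^{t+1}_\omega$.
Since $\omega'$ is uniform, $\E_e\int\Psi_e(1-\Psi_e)=\gamma_t$.
Therefore,
\begin{equation}\label{eq:variance}
\E_e\int(\Phi_e-\Psi_e)^2=\gamma_{t+1}-\gamma_t,\qquad
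\E_e\int(\Phi_e+\Psi_e-2\Phi_e\Psi_e)=2\gamma_{t+1}.
\end{equation}
In particular, $\gamma_t$ is nondecreasing.
From now on, let $t<\ell$ satisfy $\gamma_{t+1}-\gamma_t\le\gamma_\ell/\ell$.

Let $\mu(\Phi)$ be the expected median of three independent samples from $\Phi$.
This median has distribution function $\varphi\circ\Phi$, where $\varphi(p)=3p^2-2p^3$.
For $p,q\in[0,1]$,
\[\varphi(p)-\varphi(q)=(p-q)\bigl(3(p+q-2pq)-2(p-q)^2\bigr).\]
The second factor is nonnegative, as $\varphi$ is increasing, and $0\le p+q-2pq\le1$.
Thus, $|\varphi(p)-\varphi(q)|\le3|p-q|\sqrt{p+q-2pq}$.
The means of two distributions differ by at most the $L_1$ distance between their distribution functions.
By the Cauchy--Schwarz inequality and \eqref{eq:variance},
\[\E_e|\mu(\Psi_e)-\mu(\Phi_e)|\le3\sqrt{\gamma_\ell/\ell}\cdot\sqrt{2\gamma_\ell}\le5\gamma_\ell/\sqrt\ell.\]

Put $g_1(\omega)=\mu(\Phi^{t+1}_\omega)$ and $g_0(\omega)=\mu(\Phi^t_\omega)$.
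For the two moves along an arc $e$ from $\omega$ to $\omega'$, the differences just estimated are
\[a(e)+g_0(\omega')-g_1(\omega)\qquad\text{and}\qquad-a(e)+g_0(\omega)-g_1(\omega').\]
Half of the first minus half of the second is $a(e)-\nabla g(e)$ for $g=-(g_0+g_1)/2$.
Hence, $\|a-\nabla g\|\le5\gamma_\ell/\sqrt\ell$.
\end{proof}

\subsection{Routing Circulations}

\begin{lemma}\label{lem:routing}
Let $N=(\Omega,\sigma_1,\dots,\sigma_d)$ and $N'=(P,\tau_1,\dots,\tau_d)$ be expanding, and let $L=1600d^2$.
Let $z_q$, $q\in P$, be circulations on $N$ with values in $[-1,1]$ and $\sum_qz_q=0$.
Then there are circulations $y_{q,i}$ on $N$ with values in $[-L,L]$ such that
\begin{equation}\label{eq:routing}
z_q=\sum_{i=1}^d\bigl(y_{q,i}-y_{\tau_i^{-1}q,\,i}\bigr)\qquad\text{for all }q\in P.
\end{equation}
\end{lemma}

\begin{proof}
Let $a_q$, $q\in P$, be arbitrary functions on the arcs of $N$, with average $\bar a$.
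Put
\[\alpha=\E_q[a_q-\bar a],\qquad\beta=\E_{q,i}[a_{\tau_iq}-a_q].\]
We first prove that $\alpha\le Ld\beta$.

The numbers $\alpha$ and $\beta$ do not change if we add one function to all $a_q$, or a separate gradient to each.
Subtract $\bar a$, and then subtract gradients so that $\E_q\|a_q\|=\alpha$.
The new average has norm at most $\alpha$; subtract it as well.
We may thus assume that $\bar a=0$ and $\E_q\|a_q\|\le2\alpha$.

Write $a_{\tau_iq}-a_q=\nabla g_{q,i}+\rho_{q,i}$, where $g_{q,i}$ has mean zero and $\|\rho_{q,i}\|=[a_{\tau_iq}-a_q]$.
Then $\|\nabla g_{q,i}\|\le2\|a_{\tau_iq}-a_q\|$, so $\E_{q,i}\|\nabla g_{q,i}\|\le8\alpha$.
Inequality~\eqref{eq:poincare} for $N$ gives $\E_{q,i}\E_\omega|g_{q,i}(\omega)|\le8d\alpha$.
A gradient telescopes along the random walk in $N$, so
\[\E_{q,i}\,\E\,|W_\ell(a_{\tau_iq})-W_\ell(a_q)|\le16d\alpha+\ell\beta.\]
For each fixed walk, the function $q\mapsto W_\ell(a_q)$ has mean zero.
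Applying Lemma~\ref{lem:walk} and then \eqref{eq:poincare} for $N'$, we get
\[\alpha=\E_q[a_q]\le\frac5{\sqrt\ell}\,\E_q\,\E|W_\ell(a_q)|\le\frac{5d}{\sqrt\ell}\,(16d\alpha+\ell\beta).\]
For $\sqrt\ell=160d^2$, this reads $\alpha\le\alpha/2+800d^3\beta$.
Hence, $\alpha\le Ld\beta$.

The families that can appear on the right-hand side of \eqref{eq:routing} form a compact convex set.
By \eqref{eq:dual}, the maximum of the functional $(z'_q)\mapsto\E_q\langle a_q,z'_q\rangle$ on this set is
\[\max_y\;\E_q\sum_i\langle a_q-a_{\tau_iq},y_{q,i}\rangle=Ld\beta.\]
On the other hand, $\E_q\langle a_q,z_q\rangle=\E_q\langle a_q-\bar a,z_q\rangle\le\alpha\le Ld\beta$.
So no linear functional separates $(z_q)$ from this set, and $(z_q)$ belongs to it.
\end{proof}

\subsection{The Value of a Circulation}

Let $c$ satisfy the assumptions of Lemma~\ref{lem:main}.
We write $s\approx_kt$ if $|s-t|\le k\eps$.
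Taking $A=\emptyset$ in \eqref{eq:exchange} gives $c(B,C)\approx_1c(C,B)$.
Applying \eqref{eq:exchange} to $(B,A,C)$ and using this symmetry twice gives $c(A,B)+c(AB,C)\approx_3c(B,C)+c(A,BC)$.
Hence, for pairwise disjoint $A,A',B,B'$,
\begin{align}
c(A,A')+c(B,B')+c(AA',BB')
&\approx_3c(A,A')+c(AA',B)+c(AA'B,B')\notag\\
&\approx_1c(A,B)+c(AB,A')+c(AA'B,B')\notag\\
&\approx_3c(A,B)+c(A',B')+c(AB,A'B').\label{eq:interchange}
\end{align}
By \eqref{eq:interchange} we mean the resulting comparison of the first and last expressions, with error $7\eps$.

We identify sets with their indicator vectors and extend $c$ to nonnegative $x,y\in\R^V$ with $x+y\le1$ coordinatewise.
Independently for each $v\in V$, put $v$ in $A$ with probability $x_v$, in $B$ with probability $y_v$, and in neither set otherwise.
Let $c(x,y)=\E\,c(A,B)$.
The extension vanishes if $x=0$ or $y=0$.
Sampling four disjoint sets in the same way shows that \eqref{eq:interchange} holds for any four nonnegative vectors whose sum is at most $1$, with sums in place of unions.

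For nonnegative vectors $x_1,\dots,x_d$ with partial sums $s_i=x_1+\dots+x_i\le1$ and $s_0=0$, let
\[J(x_1,\dots,x_d)=\sum_{i=1}^dc(s_{i-1},x_i).\]
An $\R^V$-valued circulation $x$ on a permutation digraph of degree $d$ is \emph{feasible} if it is nonnegative and all coordinates of all its throughputs are at most $1$.
Its \emph{value} is
\[\val(x)=\E_\omega\Bigl(J\bigl(x(\sigma_1^{-1}\omega,1),\dots,x(\sigma_d^{-1}\omega,d)\bigr)-J\bigl(x(\omega,1),\dots,x(\omega,d)\bigr)\Bigr).\]

\begin{lemma}\label{lem:additive}
If $x$, $x'$ and $x+x'$ are feasible, then $\val(x+x')\approx_{14d}\val(x)+\val(x')$.
\end{lemma}

\begin{proof}
Take two lists $(x_i)$, $(x'_i)$ with partial sums $s_i$, $s'_i$ and $s_d+s'_d\le1$.
Apply \eqref{eq:interchange} to $(s_{i-1},s'_{i-1},x_i,x'_i)$ and sum over $i$.
The terms $c(s_i,s'_i)$ telescope, which gives
\[J\bigl((x_i+x'_i)_i\bigr)-J\bigl((x_i)_i\bigr)-J\bigl((x'_i)_i\bigr)\approx_{7d}c(s_d,s'_d)-\sum_ic(x_i,x'_i).\]
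Use this for the incoming and the outgoing lists at each point.
The term $c(s_d,s'_d)$ cancels at that point, since it depends only on the throughputs.
The terms $c(x(e),x'(e))$ cancel in the average over points, since each arc is incoming once and outgoing once.
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
With $r$ from Section~\ref{sec:exp}, let
\[d=r+2,\qquad L=1600d^2,\qquad M=1+2Ld^2,\qquad\kappa=1+42d^2M.\]

\emph{Step 1: duality.}
The uniform distance from $c$ to the subspace $\{\delta f\}$ is the maximum of $\sum\lambda(A,B)c(A,B)$ over all $\lambda$ that are orthogonal to this subspace and satisfy $\sum|\lambda(A,B)|\le1$.
These $\lambda$ form a rational polytope, so it is enough to consider a rational $\lambda\ne0$.
After clearing denominators, its positive and negative parts become lists of pairs $(A_j,B_j)_{j\le m}$ and $(A'_j,B'_j)_{j\le m'}$ with
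\begin{equation}\label{eq:cycle}
\sum_j\delta f(A_j,B_j)=\sum_j\delta f(A'_j,B'_j)\qquad\text{for all }f\colon2^V\to\R.
\end{equation}
Taking $f\equiv1$ gives $m=m'$.
It suffices to prove that
\[\Delta=\frac1{2m}\Bigl(\sum_jc(A_j,B_j)-\sum_jc(A'_j,B'_j)\Bigr)\le\kappa\eps.\]

\emph{Step 2: a circulation.}
Create a set $P$ of $2m$ points, one for each pair.
The point for $(A_j,B_j)$ has inputs $A_j,B_j$ and outputs $A_jB_j,\emptyset$.
The point for $(A'_j,B'_j)$ has inputs $A'_jB'_j,\emptyset$ and outputs $A'_j,B'_j$.
By \eqref{eq:cycle} and $m=m'$, every set occurs equally often as an input and as an output.
Match outputs to equal inputs, and label each resulting arc by this set.
Every point has two incoming and two outgoing arcs.
A $2$-regular bipartite multigraph splits into two perfect matchings, so these arcs form a permutation digraph $(P,\pi_1,\pi_2)$.
The labels form a feasible circulation $x$.
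At each point, the order of the two sets of the pair may have been reversed, which changes $c$ by at most $\eps$.
Thus, $\Delta\le\val(x)+\eps$.

\emph{Step 3: translates.}
Let $\Omega$ be the set of all permutations of $P$, and put $\sigma_i\omega=\pi_i\circ\omega$ for $i=1,2$.
Choose $\sigma_3,\dots,\sigma_d$ so that $N=(\Omega,\sigma_1,\dots,\sigma_d)$ is expanding.
For $q\in P$, define
\[x^q(\omega,i)=x(\omega(q),i)\quad\text{for }i\le2,\qquad x^q(\omega,i)=0\quad\text{for }i>2.\]
The incoming and outgoing lists of $x^q$ at $\omega$ are those of $x$ at $\omega(q)$, followed by zeros.
Since $\omega(q)$ is uniform in $P$, the circulation $x^q$ is feasible and $\val(x^q)=\val(x)$.

Let $\bar x=\E_qx^q$.
The vector $\bar x(\omega,i)$ does not depend on $\omega$, so the incoming and outgoing lists of $\bar x$ coincide at every point.
Hence, $\val(\bar x/M)=0$.

\emph{Step 4: routing.}
Choose an expanding permutation digraph $(P,\tau_1,\dots,\tau_d)$.
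Apply Lemma~\ref{lem:routing} to $z_q=x^q-\bar x$, separately in each coordinate $v\in V$, and add $L$ to all the resulting values.
Constant functions are circulations, so we obtain circulations $y_{q,i}$ on $N$ with values in $[0,2L]^V$ such that
\[x^q+\sum_{i=1}^dy_{\tau_i^{-1}q,\,i}=\bar x+\sum_{i=1}^dy_{q,i}\qquad\text{for all }q\in P.\]
Both sides have throughputs at most $M$, so after division by $M$ all partial sums are feasible.
Using Lemma~\ref{lem:additive} $d$ times on each side gives
\[\val(x^q/M)+\sum_i\val(y_{\tau_i^{-1}q,\,i}/M)\approx_{28d^2}\sum_i\val(y_{q,i}/M).\]
When we average over $q$, the two sums cancel.
Thus, $\E_q\val(x^q/M)\le28d^2\eps$.
Finally, Lemma~\ref{lem:additive} gives $\val(x^q)\le M\val(x^q/M)+14dM\eps$.
Hence, $\val(x)\le42d^2M\eps$, and so $\Delta\le\kappa\eps$.
\end{proof}

\section{Proof of Theorem~\ref{thm:log}}\label{app:log}

Let $k=\lceil\log_2n\rceil$.
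For $j\le k$, let $X_j$ be the set of numbers in $\{0,\dots,n-1\}$ whose $j$-th binary digit is $1$.

\begin{proof}[Proof of the upper bound]
Let $\eps=\imb(F,\G_n)$ and define $c_H$ by \eqref{eq:c}.
For a function $f$ on graphs, write $\delta f_H(A,B)=f(H[AB])-f(H[A])-f(H[B])$.
Put $b^j(H)=c_H(V(H)\cap X_j,V(H)\setminus X_j)$.
By \eqref{eq:interchange},
\begin{equation}\label{eq:cut}
c_H(A,B)-\delta b^j_H(A,B)\approx_7c_H(A\cap X_j,B\cap X_j)+c_H(A\setminus X_j,B\setminus X_j).
\end{equation}
The right-hand side does not depend on the edges between $X_j$ and its complement.

Let $H^j$ be obtained from $H$ by deleting every edge whose endpoints differ in one of the first $j$ digits.
This operation commutes with taking induced subgraphs.
Applying \eqref{eq:cut} to $H^{j-1}$ and $H^j$ gives
\[c_{H^{j-1}}(A,B)-c_{H^j}(A,B)\approx_{14}\delta f^j_H(A,B),\qquad\text{where }f^j(H)=b^j(H^{j-1})-b^j(H^j).\]
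Each $H^k$ is an induced subgraph of the edgeless graph on $\{0,\dots,n-1\}$.
Lemma~\ref{lem:main} for this one graph gives a function $f^*$, depending only on the node set, with $c_{H^k}\approx_\kappa\delta f^*_H$.
Hence, $c_H\approx_{\kappa+14k}\delta f_H$ for $f=f^*+f^1+\dots+f^k$ and all $H\in\G_n$.
We now define $h$ as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of the lower bound]
A measure on $\G_n$ extends to $\G_{n'}$ for $n'>n$, and to $\G$, by ignoring all other nodes.
This preserves the imbalance and does not decrease the distance.
We may therefore assume that $n=2^k$ and $k\ge2$.

\emph{Step 1: positions of nodes.}
For a nonempty $H\in\G_n$, let $Q(H)$ be the convex hull of the indicator vectors of its independent sets.
Let $\xi^H$ be the unique maximizer of $\sum_v\ln\xi_v$ on $Q(H)$.
This is the optimization problem that defines K\"orner's graph entropy \citep{CKLMS90}.
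The first-order optimality condition gives
\begin{equation}\label{eq:opt}
\sum_v\eta_v/\xi^H_v\le|V(H)|\le n\qquad\text{for all }\eta\in Q(H).
\end{equation}
Put $u_v(H)=\ln(n\xi^H_v)$, which is nonnegative by \eqref{eq:opt} for the indicator of $\{v\}$.
Let $w_v(H)$ be the same quantity for the complement of $H$, and let $p_v(H)=(u_v(H),w_v(H))\in\R^2$.

For $A\subseteq V(H)$, the restriction of $\xi^H$ lies in $Q(H[A])$, and $\xi^{H[A]}$ extended by zeros lies in $Q(H)$.
By \eqref{eq:opt}, the differences $t_v=u_v(H)-u_v(H[A])$ satisfy $\sum_{v\in A}(e^{t_v}+e^{-t_v})\le2n$.
The same holds for $w$.
Since $t^2\le e^t+e^{-t}$, we get, in the Euclidean norm,
\begin{equation}\label{eq:move}
\sum_{v\in A}|p_v(H)-p_v(H[A])|^2\le4n.
\end{equation}

\emph{Step 2: the measure.}
Write $p\wedge p'$ for the determinant of two vectors in the plane, and note that
\begin{equation}\label{eq:area}
p\wedge p'+p'\wedge p''-p\wedge p''=(p'-p)\wedge(p''-p')=(p'-p)\wedge(p''-p).
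\end{equation}
Define
\[F_S(H)=\sum_{v\in S}p_v(H[S])\wedge p_v(H)+\sum_{v\in V(H)\setminus S}p_v(H-S)\wedge p_v(H).\]
Clearly, $F_\emptyset(H)=0$.
Let $S,T,U$ partition $V(H)$.
By \eqref{eq:area}, \eqref{eq:move} and the Cauchy--Schwarz inequality, used once on $T$ and once on $U$, the sum $F_S(H)+F_T(H-S)$ is within $8n$ of
\[\sum_{X\in\{S,T,U\}}\;\sum_{v\in X}p_v(H[X])\wedge p_v(H).\]
This expression is symmetric in $S$ and $T$, so $\imb(F,\G_n)\le16n$.

\emph{Step 3: changing one cut.}
Let $D=\dist(F,\G_n)$, and let $(f,h)$ attain this distance.
Call two graphs $H,H'$ on all $n$ nodes \emph{neighbors} if $H[S]=H'[S]$ and $H-S=H'-S$ for some $S$.
In this case, $F_S(H')-F_S(H)$ is within $2D$ of $f(H')-f(H)$.

Let $o_v$ be the position of $v$ in $H[S]$ or $H-S$, whichever contains it.
By \eqref{eq:move}, both $\sum_v|p_v(H)-o_v|^2$ and $\sum_v|p_v(H')-o_v|^2$ are at most $8n$.
Applying \eqref{eq:area} to $(o_v,p_v(H),p_v(H'))$ shows that $F_S(H')-F_S(H)$ is within $8n$ of $\sum_vp_v(H)\wedge p_v(H')$.
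Hence, neighbors satisfy
\begin{equation}\label{eq:neighbors}
\sum_vp_v(H)\wedge p_v(H')\le f(H')-f(H)+2D+8n,\qquad\sum_v|p_v(H)-p_v(H')|^2\le32n.
\end{equation}

Any two graphs $H_0,H_k$ on all $n$ nodes are joined by a sequence of neighbors $H_0,H_1,\dots,H_k$.
Let $H_j$ agree with $H_0$ on pairs of nodes that have the same first $j$ digits, and with $H_k$ on all other pairs.
Then $H_{j-1}$ and $H_j$ are neighbors for $S=X_j$.
Put
\[\Lambda(H_0,H_k)=\sum_{j=1}^k\sum_vp_v(H_{j-1})\wedge p_v(H_j).\]

\emph{Step 4: a closed sequence.}
Let $O$ and $K$ be the edgeless and the complete graph on all $n$ nodes.
By \citet{Erdos47}, some graph $R$ on these nodes has no clique and no independent set of size $2k$.
Summing the first inequality in \eqref{eq:neighbors} gives
\begin{equation}\label{eq:loop}
\Lambda(O,K)+\Lambda(K,R)+\Lambda(R,O)\le3k(2D+8n).
\end{equation}

On the way from $O$ to $K$, the graph $H_j$ is complete multipartite with $2^j$ equal parts.
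In a vertex-transitive graph on $n$ nodes, $\xi^H$ is constant and equals the independence number divided by $n$.
So $p_v(H_j)=(\ln2)(k-j,j)$.
Every determinant equals $k(\ln2)^2$, and $\Lambda(O,K)=nk^2(\ln2)^2$.

On the way from $K$ to $R$, every $H_j$ contains $R$, so its independence number is less than $2k$.
Let $u^j,w^j\in\R^n$ list the two coordinates of the positions in $H_j$.
Since $t^2\le e^t$ for $t\ge0$, we have $|u^j|^2\le n\sum_v\xi^{H_j}_v\le2kn$.
Similarly, $|w^k|^2\le2kn$, and $u^0=0$.
Summation by parts gives
\[\Lambda(K,R)=\sum_{j=1}^k(u^{j-1}+u^j)\cdot(w^j-w^{j-1})-u^k\cdot w^k+u^0\cdot w^0.\]
By the second inequality in \eqref{eq:neighbors},
\[|\Lambda(K,R)|\le k\cdot2\sqrt{2kn}\cdot\sqrt{32n}+2kn\le18nk^{3/2}.\]
On the way from $R$ to $O$, every graph is contained in $R$.
The same argument with $u$ and $w$ exchanged gives $|\Lambda(R,O)|\le18nk^{3/2}$.

Now \eqref{eq:loop} yields $D\ge nk(\ln2)^2/6-6n\sqrt k-4n$.
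Hence, $\kappa_n\ge D/(16n)\ge k(\ln2)^2/96-O(\sqrt k)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:anon}}\label{app:anon}

\begin{proof}
Assume that $\eps=\imb(F,\G)$ is finite.
Let $2H$ consist of two disjoint copies of $H$, and let $2S$ consist of both copies of $S$.
Put $F^0=F$ and $F^{j+1}_S(H)=\frac12F^j_{2S}(2H)$.
Each $F^j$ is anonymous and has imbalance at most $\eps/2^j$.

Let $b(H)$ be the value of $c_{2H}$ on the two copies of $V(H)$, and let $A=V(H)\setminus S$.
By anonymity and \eqref{eq:interchange},
\[c_{2H}(2A,2S)-2c_H(A,S)\approx_7b(H)-b(H-S)-b(H[S]).\]
In view of \eqref{eq:c}, the difference $F^1-F^0$ is within $7\eps/2$ of an adjusted vitality index.
Applying this to each $F^j$, we can write $F^{j+1}-F^j$ as an adjusted vitality index plus a measure $Z^j$ bounded in absolute value by $7\eps/2^{j+1}$.

The measure $F+Z^0+\dots+Z^{j-1}$ differs from $F^j$ by an adjusted vitality index, so its imbalance is at most $\eps/2^j$.
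Thus, $F+\sum_jZ^j$ has imbalance zero, and it is within $7\eps$ of $F$.
By Corollary~\ref{cor:exact}, it is an adjusted vitality index.
\end{proof}

\end{document}
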